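# Generalization Error of Non-Convex Generalized Linear Models on General Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact formulas for the generalization error in high dimensions have relied on a convex training problem, or on features that are Gaussian or behave as if they were. We prove a formula that needs neither. It covers ridge-regularized generalized linear models with any bounded Lipschitz loss and any rule for generating the labels. The features may follow any suitably scaled distribution in which inner products of independent samples satisfy a Lindeberg condition. The formula determines which combinations of training error, weight norm and test error are attained by some weight vector. In particular, it gives the minimum of the training objective and characterizes the generalization error of global minimizers, even when training and test distributions differ. It is a Parisi-type variational problem with a matrix-valued order parameter, and it requires no stability or convergence hypothesis. Examples include nonlinear regression with correlated features, mixtures, and features computed by deep networks.

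## 1. Introduction

A theory of learning should predict how a trained model performs on new data. This paper studies that question for generalized linear models (GLMs). Given samples $(x_i,y_i)$, $i=1,\dots,N$, with $x_i\in\mathbb R^p$, the weights are fitted by

$$
\hat w\in\arg\min_w\ \mathcal E_{\rm tr}(w)+\frac{\lambda}{2N}\|w\|^2,\qquad 
\mathcal E_{\rm tr}(w)=\frac1N\sum_{i=1}^N f_{\rm out}(y_i,\langle x_i,w\rangle). \tag{1}
$$

They are judged on a fresh sample by the generalization error

$$
\mathcal E_{\rm ts}(w)=\mathbb E\,f_{\rm ts}(y_{\rm ts},\langle x_{\rm ts},w\rangle). \tag{2}
$$

Emami et al. (2020) computed (2) when $p$ and $N$ grow proportionally. Their result concerns Gaussian features and the stationary point reached by a message passing algorithm, which is assumed to converge. For a strictly convex problem this point is the global minimizer. A non-convex problem, such as fitting a single $\tanh$ neuron, can have many local minima, and the algorithm need not find the best one. Moreover, non-Gaussian features can change the answer. We address both issues together.

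**Summary of Contributions.** Our main result (Theorem 1) gives a deterministic description of the attainable values of $\mathcal E_{\rm tr}(w)$, $\|w\|^2/N$ and $\mathcal E_{\rm ts}(w)$. It allows:

1. non-convex losses, including regimes with full replica symmetry breaking;
2. features with dependent coordinates, whose projections need not be Gaussian and whose quadratic forms need not concentrate;
3. arbitrary dependence of the labels on the features;
4. under- and over-parameterized models; and
5. different training and test distributions.

**Prior Work.** For convex problems with Gaussian or rotationally invariant features, exact asymptotics are well developed (Thrampoulidis et al., 2018; Emami et al., 2020; Gerbelot et al., 2020; Loureiro et al., 2021). Universality theorems transfer Gaussian results to data with asymptotically Gaussian projections (Hu & Lu, 2023; Montanari & Saeed, 2022). Universality can fail, and corrected descriptions of convex problems are given by Wen et al. (2025), Yaakoubi et al. (2026) and Zhang et al. (2026). Order parameters that depend on the input already appear in the heuristic learning curves of Malzahn & Opper (2001).

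For non-convex losses with Gaussian features, Vilucchio et al. (2025) prove the replica-symmetric formula under a stability condition. Montanari & Saeed (2026) characterize the local minima when $N/p$ is large. Beyond replica symmetry, physicists predicted a Parisi-type formula for the perceptron (Györgyi & Reimann, 2000), and Montanari & Zhou (2026) conjecture one for supervised learning. The formula for the perceptron with Gaussian patterns was proved recently (OpenAI, 2026; Chen & Mourrat, 2026b). Camilli et al. (2026) give bounds beyond convexity and an exact formula for a Gaussian mixture. These are the closest results. To our knowledge, no exact formula was known for non-convex losses on general data, where the order parameter has growing dimension.

**Nested Couplings.** Our tool is a variational problem over joint laws of the weights, the data and a hierarchy of Gaussian fields. In any nearly optimal joint law, a small block of samples can be exchanged for a Gaussian field. Repeated exchanges give one inequality, of the type obtained from Hamilton–Jacobi equations by Mourrat (2021), Chen et al. (2026) and Chen & Mourrat (2026a).

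The usual route to the opposite inequality adds one coordinate to the model, which has no meaning for a general feature distribution. We instead adapt the two-replica scheme of Talagrand (2006) to matrix overlaps. Non-Gaussian data are handled by a new central limit theorem for projections (Lemma 3), in the spirit of Diaconis & Freedman (1984). Its proof combines Stein's method with a conditioning argument related to the pinning lemma (Montanari, 2008).

## 2. Training and Test Error: System Model

**Large system limit:** We consider a sequence of problems with $N\to\infty$ and $p\le KN$. The constants $K\ge1$ and $\lambda>0$ are fixed. The distributions and losses may depend on $N$.

**Training data:** The samples $z_i=(x_i,y_i)$ are i.i.d. from a law $P$ on $\mathbb R^p\times\mathcal Y$, where $\mathcal Y$ is a standard Borel space. We use the scaling

$$
\|x\|\le K,\qquad \mathbb E\,xx^{\sf T}\preceq (K/N)\,I. \tag{3}
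$$

Weights of norm $O(\sqrt N)$ then give predictions of order one.

**Labels:** The conditional law of $y$ given $x$ is arbitrary. No true weight vector need exist.

**Test data:** The test sample has a law $P_{\rm ts}$ that also satisfies (3). It need not be related to $P$.

## 3. Learning Non-Convex GLMs via a Variational Formula

We describe a population of weight vectors by a mean $m\in\mathbb R^p$, a covariance $C\succ0$ and a temperature $\tau>0$. The triple $(m,C,\tau)$ is *$L$-admissible* if $\|m\|^2\le LN$, $C\preceq LI$ and $1/L\le\tau\le1$.

**Test Error.** With $g\sim\mathcal N(0,1)$ independent of $(x,y)\sim P_{\rm ts}$, define

$$
\mathcal E_{\rm ts}(m,C)=\mathbb E\,f_{\rm ts}\big(y,\langle x,m\rangle+\sqrt{x^{\sf T}Cx}\;g\big).
$$

**Paths.** A *path* $Q$ with *total* $C$ is a finite list of increments $D_l\succeq0$ and exponents $\zeta_l$ such that

$$
\sum_{l=1}^J D_l=C,\qquad D_J\succ0,\qquad 0<\zeta_1\le\dots\le\zeta_J=1.
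$$

We identify it with the step function $Q(\zeta)=\sum_{\zeta_l\le\zeta}D_l$ on $[0,1)$. With $\chi_l=\sum_{j>l}\zeta_jD_j$, put

$$
S(Q)=\frac12\log\det D_J+\sum_{l=1}^{J-1}\frac1{2\zeta_l}\log\frac{\det\chi_{l-1}}{\det\chi_l}. \tag{4}
$$

This is a matrix form of the entropy term of Crisanti & Sommers (1992).

**Training Error.** For a sample $z=(x,y)$, let $\phi(z,v)=-f_{\rm out}(y,\langle x,m\rangle+v)/\tau$. Run the scalar recursion

$$
f_J=\phi(z,\cdot),\qquad f_{l-1}(v)=\frac1{\zeta_l}\log\mathbb E\,e^{\zeta_lf_l(v+g_l)},\qquad g_l\sim\mathcal N(0,x^{\sf T}D_lx), \tag{5}
$$

and set $\psi_z(Q)=f_0(0)$. Define

$$
\mathcal R(m,C,\tau)=-\tau\,\inf_Q\Big\{\mathbb E_{z\sim P}\,\psi_z(Q)+\frac1N\Big(S(Q)-\frac12\log\det C\Big)\Big\}, \tag{6}
$$

where $Q$ ranges over paths with total $C$. The choice $J=1$ is the first-moment bound, and $J=2$ with $\zeta_1\to0$ is the replica-symmetric ansatz. Finally, let

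$$
\Phi_L=\inf_{(m,C,\tau)\ L\text{-admissible}}\Big\{\mathcal R(m,C,\tau)+\frac\lambda{2N}\big(\|m\|^2+\operatorname{tr}C\big)\Big\}. \tag{7}
$$

## 4. Main Result

We need one condition on the losses and one on the features.

**Assumption 1.** The functions $f_{\rm out}(y,\cdot)$ and $f_{\rm ts}(y,\cdot)$ are bounded by $K$ and $K$-Lipschitz.

**Assumption 2.** For independent feature vectors $x,x'$ from $P$, we have $N\,\mathbb E\langle x,x'\rangle^4\to0$. The same holds for $P_{\rm ts}$.

We say that $w$ *$\varepsilon$-matches* $(m,C,\tau)$ if

$$
\big|\|w\|^2-\|m\|^2-\operatorname{tr}C\big|\le\varepsilon N\qquad\text{and}\qquad|\mathcal E_{\rm ts}(w)-\mathcal E_{\rm ts}(m,C)|\le\varepsilon .
$$

**Theorem 1.** *Consider the model of Section 2 under Assumptions 1 and 2. Fix $\varepsilon>0$ and $\rho\ge4K/\lambda$. For every sufficiently large constant $L$, the following hold with probability tending to one.*

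*(a) Every $w$ with $\|w\|^2\le\rho N$ $\varepsilon$-matches an $L$-admissible triple for which $\mathcal E_{\rm tr}(w)\ge\mathcal R(m,C,\tau)-\varepsilon$.*

*(b) Every $L$-admissible triple is $\varepsilon$-matched by some $w$ for which $\mathcal E_{\rm tr}(w)\le\mathcal R(m,C,\tau)+\varepsilon$.*

*(c) The minimum in (1) is within $(1+\lambda)\varepsilon$ of $\Phi_L$. Every global minimizer satisfies*

$$
|\mathcal E_{\rm ts}(\hat w)-\mathcal E_{\rm ts}(m,C)|\le\varepsilon
$$

*for a triple that attains the infimum in (7) up to $2(1+\lambda)\varepsilon$.*

Part (a) limits what any training procedure can achieve at a given norm and test error. Part (b) shows that this limit is attained.

Part (c) specializes the two statements to (1). When the near-minimizers of (7) share one value of $\mathcal E_{\rm ts}(m,C)$, that value is the asymptotic generalization error. When they do not, part (b) shows that (1) itself has near-minimizers with each of the different test errors.

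**Remarks on Assumptions.** By (3), $N\,\mathbb E\langle x,x'\rangle^2$ is bounded. Assumption 2 says that inner products of order one contribute nothing to this sum, so it is a Lindeberg condition.

The theorem remains true if (3) and Assumption 2 hold only after setting $x=0$ on an event of probability $o(1)$. Indeed, the losses are bounded, so all errors change uniformly by $o(1)$. Likewise, the bounds in Assumption 1 may be uniformly integrable functions of $y$.

The theorem concerns which weight vectors exist and does not say that an efficient algorithm finds them. It does not cover penalties such as $\ell_1$.

## 5. Examples

**Nonlinear Regression.** Let $x\sim\mathcal N(0,\Sigma_{\rm tr})$ and $x_{\rm ts}\sim\mathcal N(0,\Sigma_{\rm ts})$, with covariances of norm $O(1/N)$. Let $y=\tanh\langle x,w^0\rangle+d$ with Gaussian noise $d$, and use the loss $(y-\tanh v)^2$. Emami et al. (2020) studied this non-convex problem numerically. Theorem 1 describes its global minimizers at every sampling ratio.

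Quadratic forms concentrate here, so $x^{\sf T}D_lx$ can be replaced by $\operatorname{tr}\Sigma_{\rm tr}D_l$ in (5). The true and predicted test scores form a Gaussian pair, as in that paper, now with covariance

$$
\begin{pmatrix}w^{0\sf T}\Sigma_{\rm ts}w^0&w^{0\sf T}\Sigma_{\rm ts}m\\ w^{0\sf T}\Sigma_{\rm ts}m&m^{\sf T}\Sigma_{\rm ts}m+\operatorname{tr}\Sigma_{\rm ts}C\end{pmatrix}.
$$

**Spherical Perceptron.** For isotropic Gaussian features and $C=cI$, the first term of (6) depends asymptotically only on $\operatorname{tr}Q(\zeta)$. The function $S$ is convex (Lemma 2) and invariant under orthogonal conjugation. Scalar paths therefore suffice, and (6) becomes the Parisi functional of the spherical perceptron.

**Deep Features and Mixtures.** Suppose that $\mathbb E\langle x,v\rangle^4=O(\|v\|^4/N^2)$ for all $v$. Then $N\mathbb E\langle x,x'\rangle^4=O(1/N)$. By Gaussian concentration, this covers

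$$
x=N^{-1/2}\big(\varphi(g)-\mathbb E\varphi(g)\big),\qquad g\sim\mathcal N(0,I),
$$

for every $O(1)$-Lipschitz map $\varphi$, such as a fixed network of bounded depth with Lipschitz activations and layers of bounded operator norm. It also covers arbitrary mixtures of such laws with class means of norm $O(N^{-1/2})$. The class covariances need not commute, and the variances in (5) then depend on the sample.

**Sparse Features.** Let $p\asymp N$, and let $x$ have $s$ nonzero entries $\pm s^{-1/2}$ with random signs and positions. Assumption 2 holds as soon as $s\to\infty$.

## 6. Conclusions

We have determined the attainable training and test errors of ridge-regularized GLMs without convexity and without Gaussian structure. The data enter the answer through the joint law of the label, one linear form and a family of quadratic forms. General penalties, and the errors reached by efficient algorithms, remain open at this level of generality.

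## A. Properties of the Functional

Replacing $f_{\rm out}$ by a uniformly close function changes $\mathcal E_{\rm tr}$ and $\mathcal R$ by at most the uniform distance. We therefore assume that it also has a bounded second derivative.

The proof uses $r\in\{1,2\}$ copies of the weights, $W=(W^1,\dots,W^r)\in\mathbb R^{rp}$. We write $x^{\sf T}W\in\mathbb R^r$ for the vector of projections, and $x^{\sf T}Dx$ for the $r\times r$ matrix of quadratic forms of the blocks of $D$. Until Appendix F, $\phi(z,\cdot)$ is any function on $\mathbb R^r$ that is uniformly bounded together with its first two derivatives.

Formulas (4) and (5) carry over to this setting. They also make sense when the exponents are not monotone, and (5) makes sense for singular $D_J$. Merging adjacent increments with equal exponents changes neither. With $\|\cdot\|_1$ the nuclear norm, (3) gives

$$
N\,\mathbb E|x^{\sf T}Ax|=O(\|A\|_1),\qquad N\,\mathbb E|x^{\sf T}Ax|^2=O(\|A\|_F^2). \tag{8}
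$$

For $\theta\in(0,1)$ let $\Psi(Q)=\theta^{-1}\log\mathbb Ee^{\theta\psi_z(Q)}$, so that $0\le\Psi-\mathbb E\psi_z\le O(\theta)$. Paths at which $\Psi$ is evaluated have exponents at least $\theta$.

A *field* $B$ is a finite list of *atoms* $(s_i,R_i)$, each with a level $s_i\in[\theta,1)$ and an amplitude matrix $R_i$ with $rp$ rows. Put $B(\zeta)=\sum_{s_i\le\zeta}R_iR_i^{\sf T}$. Sums and multiples of fields refer to this function. A field is *bounded* if $\|B(1)\|=O(1)$. Define

$$
\Gamma_Q(s)=C-\int_s^1Q=\sum_l\max(s,\zeta_l)D_l,
$$

$$
\mathcal L(B,Q)=\frac12\sum_i\operatorname{tr}R_iR_i^{\sf T}\Gamma_Q(s_i)=\frac12\operatorname{tr}B(1)C-\frac12\int_0^1\operatorname{tr}B(\zeta)Q(\zeta)\,d\zeta .
$$

A *data field* has the form $B(\zeta)=N\,\mathbb E[\beta_z(\zeta)\otimes xx^{\sf T}]$, where $\beta_z\succeq0$ is nondecreasing and $O(1)$. It is bounded by (3).

**Lemma 1.** *Each path $Q$ determines a data field $B^Q$ with the following properties. The constants do not depend on $\theta$ or on the number of increments.*

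*(a) If $Q,Q'$ have totals $C,C'$ and $B=\int_0^1B^{Q+t(Q'-Q)}dt$, then*

$$
N\Psi(Q')-\mathcal L(B,Q')=N\Psi(Q)-\mathcal L(B,Q)+O\big(N\,\mathbb E|x^{\sf T}(C'-C)x|\big).
$$

*(b) If $r=1$ and $C=C'$, the same identity holds with $B=B^Q$ and error $O(\int_0^1\|Q'-Q\|_F^2)$.*

*(c) Let $r=1$ and $C=I$. Vary the exponent of one increment $e$ in $(0,2]$, keeping the others fixed. The second derivative of $N\Psi$ is $O(\|e\|_F^2)$.*

*Proof.* Let $\tilde{\mathbb E}$ denote expectation after tilting the law of $(g_l)$ by $\prod_le^{\zeta_l(f_l-f_{l-1})}$, with $f_l$ evaluated at $g_1+\dots+g_l$. Under this law $\nabla f_l$ is a bounded martingale. Hence $\beta(\zeta)=\tilde{\mathbb E}\nabla f_l\nabla f_l^{\sf T}$, for $\zeta_l\le\zeta<\zeta_{l+1}$, is nondecreasing.

Write $q=x^{\sf T}Qx$ and $\bar q=x^{\sf T}Cx$. Along a segment of paths, Gaussian integration by parts gives

$$
\dot\psi_z=\frac12\operatorname{tr}\big(\tilde{\mathbb E}[\nabla^2\phi+\nabla\phi\nabla\phi^{\sf T}]\,\dot{\bar q}\big)-\frac12\int_0^1\operatorname{tr}\beta(\zeta)\dot q(\zeta)\,d\zeta. \tag{9}
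$$

This proves (a), with $\beta_z=e^{\theta(\psi_z-\Psi)}\beta$ on $[\theta,1)$.

For (b), represent (5) by a Ruelle cascade (Panchenko, 2013, Chapters 2 and 4). Then (9) reads $\dot\psi_z=-\frac12\mathbb E\langle\phi'_1\phi'_2\,\dot q(\zeta_{12})\rangle$. Here $\zeta_{ij}$ is the level at which replicas $i$ and $j$ branch, and it is uniform on $[0,1)$ under $\mathbb E\langle\cdot\rangle$. A second integration by parts gives a bounded number of terms $\mathbb E\langle O(1)\dot q(\zeta_{12})\dot q(\zeta_{ij})\rangle$. Thus $|\ddot\psi_z|+\dot\psi_z^2=O(\int\dot q^2)$, and (8) applies.

For (c), suppose that $f_j$ depends on a parameter. Then

$$
\partial^2f_0=\tilde{\mathbb E}\,\partial^2f_j+\sum_{l\le j}\zeta_l\,\tilde{\mathbb E}(\partial f_l-\partial f_{l-1})^2=O\big(\|\partial^2f_j\|_\infty+\|\partial f_j\|_\infty^2\big).
$$

Applied to translations, this shows that every $f_l''$ is $O(1)$. Now let $e=D_j$ and $v=x^{\sf T}ex$. The first two derivatives of $f_{j-1}$ in $\zeta_j$ are weighted averages of tilted second and third cumulants of $f_j(\cdot+\sqrt v\,g)$. This variable is a constant plus $f_j'\sqrt v\,g+O(vg^2)$, and the tilt has density $1+O(\sqrt v(1+|g|))$. The cumulants are therefore $O(v)$ and $O(v^2)$. The last display and (8) finish the proof. ∎

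Next fix exponents $\zeta_1<\dots<\zeta_J=1$, and consider a field with jumps $B_l$ at $\zeta_l$, $l<J$. Put $\alpha_0=-1/\zeta_1$ and $\alpha_l=1/\zeta_l-1/\zeta_{l+1}$ for $l\geq1$. For $\Lambda_0\succ0$, define $\Lambda_l=\Lambda_0+\sum_{j\le l}\zeta_jB_j$, $\Lambda=\Lambda_{J-1}$, and

$$
Z(\Lambda_0,B,C)=\frac12\Big(\sum_{l=0}^{J-1}\alpha_l\log\det\Lambda_l+\operatorname{tr}\Lambda C-rp\Big).
$$

Summation by parts gives $\sum\alpha_l=-1$, $\sum\alpha_l\chi_l=-C$, $2S=-\sum\alpha_l\log\det\chi_l$, and $\sum\alpha_l\operatorname{tr}\Lambda_l\chi_l=2\mathcal L-\operatorname{tr}\Lambda C$. Consequently

$$
S(Q)+\mathcal L(B,Q)-Z(\Lambda_0,B,C)=\sum_{l=0}^{J-1}\alpha_l\,\kappa(\chi_l,\Lambda_l^{-1}), \tag{10}
$$

where $\kappa(A,A')$ is the relative entropy of $\mathcal N(0,A)$ with respect to $\mathcal N(0,A')$. Let $B^S(Q)$ be the field with jumps $\zeta_l^{-1}(\chi_l^{-1}-\chi_{l-1}^{-1})$.

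**Lemma 2.** *(a) Among paths with the same exponents and total, $Q$ is the unique minimizer of $S+\mathcal L(B^S(Q),\cdot)$. In particular, $S$ is convex and $S\ge\frac12\log\det C$.*

*(b) Every field $B$ equals $B^S(Q)$ for a path with total $I$ and $D_J\succeq(1+2\|B(1)\|)^{-1}I$.*

*Proof.* (a) Use (10) for a second path, with matrices $\chi_l+X_l$, and take $\Lambda_l=\chi_l^{-1}$. The expression

$$
\kappa(\chi+X,\chi)=\frac12\int_0^1(1-t)\operatorname{tr}\big[((\chi+tX)^{-1}X)^2\big]\,dt
$$

decreases in $\chi$, and $\chi_l\preceq\chi_0$. So the right side of (10) is at least $\sum_l\alpha_l\kappa(\chi_0+X_l,\chi_0)$. Since $\sum\alpha_lX_l=0$, the matrix $X_0$ is the convex combination of the $X_l$, $l\ge1$, and $0$ with weights $\zeta_1\alpha_l$ and $\zeta_1$. By strict convexity the sum is positive unless every $X_l$ vanishes. The lower bound on $S$ is the case $Q=0$.

(b) The function $\Lambda_0\mapsto Z(\Lambda_0,B,I)$ is at least $\frac12(\operatorname{tr}\Lambda_0-\log\det\Lambda_0-rp)$, so it has a minimizer. There $\sum\alpha_l\Lambda_l^{-1}=-I$, and $\chi_l=\Lambda_l^{-1}$ defines the required path. Summing $\Lambda_{l-1}D_l=B_l\chi_l$ and $\Lambda D_J=I$ gives $\Lambda=I+B(1)-\int_0^1BQ$. Hence $\|\Lambda\|\le1+2\|B(1)\|$. ∎

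Part (a) and the choice $J=1$ show that $|\mathcal R|\le K$.

## B. Gaussian Projections of Diffuse Vectors

From now on, limits in $N$ are taken along a fixed non-principal ultrafilter, so bounded sequences converge. Put $\delta=\max(N\mathbb E\langle x,x'\rangle^4,1/N)$. A *label* is a finitely valued random variable. We write $H$ for entropy and $\mathsf I$ for mutual information. The symbol $z=(x,y)$ denotes a fresh sample.

Let $\Delta\in\mathbb R^{rp}$ satisfy $\mathbb E\|\Delta\|^2=O(N)$, and let $\mathcal G$ be a $\sigma$-field. A variable $c$, on any extension of the probability space, is *cheap* over $\mathcal G$ if $\mathsf I(c;\Delta\,|\,\mathcal G)=o(N)$. We may realize $c$ as conditionally independent of everything else given $(\Delta,\mathcal G)$. It is then cheap for all other variables too.

**Definition 1.** The vector $\Delta$ is *diffuse* over $\mathcal G$ if $\mathbb E\|\mathbb E[\Delta|\mathcal G,c]\|^2=o(N)$ for every cheap $c$. A diffuse vector is:

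- *normal*, with $\mathcal G$-measurable variance $v(x)$, if for every cheap $c$ the law of $x^{\sf T}\Delta$ given $(\mathcal G,c,x)$ has expected squared Wasserstein-2 distance $o(1)$ from $\mathcal N(0,v(x))$;
- *settled* if $\mathbb E\,|x^{\sf T}(\mathbb E[\Delta\Delta^{\sf T}|\mathcal G,c]-\mathbb E[\Delta\Delta^{\sf T}|\mathcal G])x|\to0$ for every cheap $c$.

Normal vectors are settled. A standard Gaussian vector is normal. Indeed, by Talagrand's (1996) transport inequality it is within $o(\sqrt N)$ in $L^2$ of a standard Gaussian vector independent of $c$.

**Lemma 3.** *(a) If $\mathbb E\|W\|^2=O(N)$, there is a cheap label $c$ such that $W-\mathbb E[W|c]$ is diffuse over $c$.*

*(b) If $\Delta$ is diffuse over $\mathcal G$ and $V=\mathbb E[\Delta\Delta^{\sf T}|\mathcal G]$, then $\mathbb E\operatorname{tr}V^2(V+\varrho)^{-1}=o(N)$ whenever $\varrho\to\infty$.*

*(c) If $\Delta$ is diffuse over $\mathcal G$, there is a label $a$ with $H(a)\le N\sqrt\delta$ such that $\Delta$ is normal over $(\mathcal G,a)$. Its variance depends only on $(a,x)$.*

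*Proof.* We use an exhaustion principle: if a bounded functional of $c$ increases under refinement, some cheap label maximizes its limit. To see this, take a maximizing sequence of cheap labels, conditionally independent given $(\Delta,\mathcal G)$. Join the first $k_N$ of them, with $k_N\to\infty$ slowly. Mutual information is subadditive for such labels, so the result is cheap.

Applying this principle to $N^{-1}\mathbb E\|\mathbb E[W|c]\|^2$ proves (a).

For (b), the observation $Y=\Delta+\sqrt\varrho\,g$, with $g$ standard Gaussian, has information at most $\mathbb E\|\Delta\|^2/(2\varrho)$ and is cheap. Diffuseness gives $\mathbb E\langle\Delta,V(V+\varrho)^{-1}Y\rangle=o(N)$, which is the claim.

We prove (c) in three steps.

*Step 1: quadratic forms have small entropy.* Define an operator on matrices by $\langle A,TA\rangle=\mathbb E(x^{\sf T}Ax)^2$. Then $\|T\|=O(1/N)$ and $\operatorname{tr}T^2\le\delta/N$. Let $\varrho_0=\delta^{-1/32}$. At most $N\delta^{3/4}$ eigenvalues of $T$ exceed $1/(N\varrho_0^4)$. Hence the functions $x^{\sf T}Ax$ with $\|A\|_F=O(\varrho_0\sqrt N)$ have an $O(1/\varrho_0)$-net in $L^2(P)$ of logarithmic size $O(N\delta^{3/4}\log\varrho_0)=o(N\sqrt\delta)$.

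*Step 2: a differential equation.* Apply exhaustion to

$$
\int\mathbb E\,\big|\mathbb E[e^{iu\cdot x^{\sf T}\Delta}\,|\,\mathcal G,c,x]\big|^2e^{-|u|^2}du,
$$

and put $\mathcal G'=(\mathcal G,c)$. Further cheap information then changes the conditional characteristic function by $o(1)$ in $L^2$. This holds at every bounded $u$, by equicontinuity.

Fix a direction in $\mathbb R^r$, and write $\Delta\in\mathbb R^p$ for the corresponding linear combination of blocks. For bounded $t$, let $\varphi(t)=\mathbb E[e^{it\langle x,\Delta\rangle}|\mathcal G',x]$. Let $h$ be any function of $(\mathcal G',x)$ with $|h|\le1$, and define

$$
A=N\,\mathbb E_x[h\varphi\,xx^{\sf T}],\qquad X=N\,\mathbb E_x[h(e^{it\langle x,\Delta\rangle}-\varphi)xx^{\sf T}].
$$

Both have bounded operator norm. Moreover,

$$
\|X\|_F^2=N\,\mathbb E_x\big[h(e^{it\langle x,\Delta\rangle}-\varphi)\,x^{\sf T}\bar Xx\big].
$$

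Replace the quadratic form by its nearest net point. That point is a cheap label, so conditioning on it shows that $\mathbb E\|X\|_F^2=o(N)$.

Let $Y=\Delta+\sqrt\varrho\,g$ and

$$
G(Y)=N\,\mathbb E_x\big[h\,x\,e^{it\langle x,Y\rangle+\varrho t^2\|x\|^2/2}\big]-itAY .
$$

Its mean over $g$ is $G_0=N\mathbb E_x[h\,x\,e^{it\langle x,\Delta\rangle}]-itA\Delta$, and $\mathbb E\|G_0\|^2=O(N)$. For fixed $\varrho$, expanding the square and integrating over $g$ gives

$$
\mathbb E\|\nabla G\|_F^2\le t^2\,\mathbb E\|X\|_F^2+t^2N^2\,\mathbb E\big[\langle x,x'\rangle^2\,|e^{\varrho t^2\langle x,x'\rangle}-1|\big]=o(N),
$$

because $N\mathbb E|\langle x,x'\rangle|^3=O(\sqrt\delta)$. The Gaussian Poincaré inequality yields $\mathbb E\|G(Y)-G_0\|^2=o(N)$.

This remains true if $\varrho\to\infty$ slowly, and then $Y$ is cheap. By diffuseness, $\mathbb E\langle\Delta,G_0\rangle=o(N)$. Since $h$ is arbitrary,

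$$
\mathbb E\,\big|\varphi'(t)+t\,(x^{\sf T}Vx)\,\varphi(t)\big|\to0,\qquad V=\mathbb E[\Delta\Delta^{\sf T}|\mathcal G'].
$$

The convergence is uniform for bounded $t$, since $t$ may depend on $N$. Integrating gives $\mathbb E|\varphi(t)-e^{-t^2x^{\sf T}Vx/2}|\to0$.

*Step 3: the label.* Return to the full vector $\Delta$. By (b) and (8), $x^{\sf T}Vx$ is uniformly integrable. Since the second moments agree, convergence of characteristic functions gives Wasserstein-2 convergence. In particular, $|x^{\sf T}\Delta|^2$ is uniformly integrable, so this convergence persists under further cheap conditioning.

By (b), $V$ is within $o(N)$ in expected nuclear norm of $\varrho_0V(V+\varrho_0)^{-1}\preceq\varrho_0I$. Let $a$ be the net point nearest to the latter, using a net of positive semidefinite matrices. Replace the variance by that net point and average over $c$. Convexity of the squared Wasserstein distance completes the proof. ∎

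## C. Nested Couplings

A *system* consists of a number $n\le N$ of samples, a bounded field, and the joint law of a *base label* $b$ and a vector $W$. We require $W$ to be diffuse over $b$, with finite conditional differential entropy. The amplitudes and $\phi$ may depend on $b$.

A *coupling* is any joint law of $(b,z_1,\dots,z_n,(g_i),W)$ with the given marginal on $(b,W)$. There is one vector $g_i$ for each atom. Let $\mathcal F_0=\sigma(b)$. For $\zeta\in[\theta,1)$, let $\mathcal F_\zeta$ also contain the samples and the $g_i$ with $s_i\le\zeta$. For $\zeta\ge1$, it contains everything.

Let $\mathcal K_\zeta$ be the relative entropy, conditional on $b$, of the variables in $\mathcal F_\zeta$. The reference is the product of $P$ for the samples, the standard Gaussian law for the $g_i$, and $(2\pi e)^{-rp/2}dW$. The *value* of the coupling is

$$
U=\mathbb E\Big[\sum_{j\le n}\phi(z_j,x_j^{\sf T}W)+\sum_i\langle R_ig_i,W\rangle\Big]-\int_\theta^\infty\mathcal K_\zeta\,\frac{d\zeta}{\zeta^2}.
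$$

By the chain rule, a variable revealed at level $s$ pays $1/s$ times its conditional relative entropy. Adjoining a label $a$ to $b$ lowers $U$ by an amount between $0$ and $H(a)/\theta$.

Let $F$ be the supremum of $U$. A coupling is *near-optimal* if $U\ge F-o(N)$. A system is *regular* if, for some fixed $\sigma>0$, its field contains the atoms $(i/N,\sqrt{\sigma/N}\,I)$ for all integers $i$ with $\theta\le i/N<1$.

Given a label $a$, put $\bar W_\zeta=\mathbb E[W|\mathcal F_\zeta,a]$ for $\zeta\ge\theta$, and $\bar W_\zeta=0$ for $\zeta<\theta$. The *overlap path* is

$$
Q_a(\zeta)=\mathbb E[\bar W_\zeta\bar W_\zeta^{\sf T}|a,b],\qquad\text{with total } C_a=Q_a(1)=\mathbb E[WW^{\sf T}|a,b].
$$

**Lemma 4.** *A near-optimal coupling of a regular system has a countable dense set of* good *levels in $(\theta,1)$, and a label $a$ with $H(a)\le N\delta^{3/8}$, with the following property. If $s<s'$ are good or belong to $\{0,1\}$, then $\bar W_{s'}-\bar W_s$ is normal over $(\mathcal F_s,a)$, with variance $x^{\sf T}(Q_a(s')-Q_a(s))x$.*

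*Proof.* Fix $\theta\le s<s'<1$, and let $c$ be cheap over $\mathcal F_s$. Let $h$ be a function of $(\mathcal F_s,c)$. Shift $g_i$ by $\sqrt{\sigma/N}\,h$ for each of the $n'\asymp N$ regularizing atoms in $(s,s']$. The law of $(b,W)$ does not change.

To bound the new entropies, condition on $c$, which costs $o(N)$, and compute the effect of the shift. The value increases by at least

$$
\frac{\sigma n'}N\Big(\mathbb E\langle h,W-\Xi\rangle-\frac1{2\theta}\mathbb E\|h\|^2\Big)-o(N),\qquad \Xi=\frac1{n'}\sqrt{\frac N\sigma}\sum_i\frac{g_i}{s_i}.
$$

Optimizing over $h$ and using near-optimality gives

$$
\mathbb E\|\mathbb E[W-\Xi\,|\,\mathcal F_s,c]\|^2=o(N). \tag{11}
$$

Draw $c'$ from the law of $c$ given $\mathcal F_{s'}$, conditionally independently of everything else. It is also cheap over $\mathcal F_s$. Since $\Xi$ is $\mathcal F_{s'}$-measurable, its conditional means given $(\mathcal F_s,c)$ and $(\mathcal F_s,c')$ have the same law. Applying (11) to both variables,

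$$
\mathbb E\|\mathbb E[W|\mathcal F_s,c]\|^2=\mathbb E\|\mathbb E[W|\mathcal F_s,c']\|^2+o(N)\le\mathbb E\|\mathbb E[W|\mathcal F_{s'}]\|^2+o(N).
$$

The function $s\mapsto\lim N^{-1}\mathbb E\|\mathbb E[W|\mathcal F_s]\|^2$ is nondecreasing. At its continuity points, the last inequality shows that $W-\mathbb E[W|\mathcal F_s]$ is diffuse over $\mathcal F_s$. Choose the good levels among these points.

By the tower property, each increment between good levels, or the endpoints $0$ and $1$, is diffuse over its past. Enumerate these increments, apply Lemma 3(c), and join the first $\lfloor\delta^{-1/8}\rfloor$ labels. Conditioning on the resulting label changes each of the conditional means by $o(\sqrt N)$ in $L^2$. Taking second moments given $(a,b,x)$ identifies the variances. ∎

Set $M=\lceil N\delta^{1/4}\rceil$ and $\eta=M/N$. Then $H(a)=o(M)$ and $M=o(N)$.

**Lemma 5.** *Take a near-optimal coupling of a regular system, with value $U$ and with the label $a$ of Lemma 4.*

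*(a) Every extension of the coupling by $M$ samples has value at most $U+M\,\mathbb E\Psi(Q_a)+o(M)$.*

*(b) Some extension by $M$ samples has value at least $U+M\,\mathbb E\Psi(Q_a)-o(M)$.*

*(c) Let $B$ be a bounded field depending on $(a,b)$. After adjoining $a$ to $b$, some extension by the field $\eta B$ has value at least $U+\eta\,\mathbb E\mathcal L(B,Q_a)-o(M)$. This holds for any label with $H(a)=o(M)$.*

*(d) Suppose that $U\ge F-1$. Every non-regularizing atom $(s,R)$, with vector $g$, satisfies*

$$
\mathbb E\,\big\|\mathbb E[gW^{\sf T}|a,b]-R^{\sf T}\Gamma_{Q_a}(s)\big\|_1=o(N).
$$

*Proof.* For (a) and (b), fix a partition $\theta=s_0<s_1<\dots<s_J=1$ with good interior points. Let $\Delta_1=\bar W_{s_1}$ and $\Delta_j=\bar W_{s_j}-\bar W_{s_{j-1}}$ for $j>1$, and put $X_j=x^{\sf T}\Delta_j$.

By Lemma 4, given $(a,b,z)$, the $X_j$ are asymptotically independent Gaussians. Run (5) with their variances and with exponents $s_j$, or with exponents $s_{j-1}$. By (9), either choice gives $\mathbb E\Psi(Q_a)$ up to an error of the order of the mesh. We let the mesh tend to zero after $N\to\infty$.

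(a) Relative entropy with respect to a product measure is superadditive. The increase of $\mathcal K_\zeta$ is therefore at least

$$
\sum_{\text{new }i}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_i|\mathcal F_\zeta,a)\,\|\,P\big)-H(a).
$$

Fix $i$ and condition on $(a,b)$. Let $\nu$ be the law of $(x_i^{\sf T}\Delta_j)_j$ given $z_i=z$, and let $\nu^0$ be the law of $(X_j)_j$ given the fresh sample $z$. By data processing, the net gain from sample $i$ is at most $\theta^{-1}\log\mathbb E_ze^{\theta\Theta(\nu^0)}$, where

$$
\Theta(\nu^0)=\sup_\nu\Big\{\nu\Big[\phi\Big(z,\sum_jX_j\Big)\Big]-\sum_{j=1}^J\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)\mathrm{KL}(\nu_{\le j}\|\nu^0_{\le j})\Big\},\qquad s_{J+1}=\infty.
$$

For independent Gaussians, the Gibbs variational principle identifies $\Theta$ with the recursion (5).

The functional $\Theta$ is bounded and upper semicontinuous under weak convergence of $\nu^0$ and locally uniform convergence of $\phi$. Indeed, near-maximizers have bounded relative entropy and are tight, and relative entropy is jointly lower semicontinuous. The functions $\phi(z,\cdot)$ form a precompact family and the variances are tight. This proves (a).

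(b) Use the exponents $s_{j-1}$, and let

$$
h_j(z,X_{\le j})=e^{\theta(\psi_z-\Psi)}\prod_{l\le j}e^{s_{l-1}(f_l-f_{l-1})}.
$$

These functions are Lipschitz in $X$ and bounded away from $0$ and $\infty$. For any cheap $c$, Lemma 4 and backward induction give, in $L^1$,

$$
\mathbb E[h_J|\mathcal F_{s_j},a,c,z]=h_j+o(1)\quad(j\geq1),\qquad \mathbb E[h_J|a,b,c]=1+o(1). \tag{12}
$$

Taking $c$ to be the sign of $\mathbb E_zh_J-1$ shows that $\mathbb E_zh_J\to1$ in $L^1$.

Given all old variables and $a$, draw the new samples independently, with density $h_J/\mathbb E_zh_J$ relative to $P$. Together they carry information $O(M)$, so they are cheap. Apply the chain rule and (12), with $c$ the preceding new samples. For $\zeta\le s_j$, the entropy $\mathcal K_\zeta$ increases by at most $M\,\mathbb E[h_j\log h_j]+o(M)$. For $\zeta\ge1$ the same holds with $j=J$. The energy increases by $M\,\mathbb E[h_J\phi]+o(M)$.

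Up to $o(1)$, these expectations can be evaluated with Gaussian $X_j$. The densities $h_j$ then attain equality in the Gibbs principle, which proves (b).

(c) Let $(s_i,R_i)$ be the atoms of $B$, and put $A_s=W-\int_s^1\bar W_\zeta\,d\zeta$. Let the new vector $g_i$ be $\sqrt\eta\,R_i^{\sf T}A_{s_i}$ plus independent standard Gaussian noise. Since $\mathbb E[A_sW^{\sf T}|a,b]=\Gamma_{Q_a}(s)$, the energy increases by $2\eta\,\mathbb E\mathcal L(B,Q_a)$.

Realize the new vectors with $s_i\le\zeta$ as a Brownian observation $(Y_t)_{t\le1}$. By Girsanov's formula, $\mathcal K_\zeta$ increases by

$$
\frac\eta2\int_0^1\sum_{s_i\le\zeta}\mathbb E\big\|R_i^{\sf T}\,\mathbb E[A_{s_i}|\mathcal F_\zeta,a,Y_{\le t}]\big\|^2dt .
$$

The observation is cheap, because $\mathbb E[A_sA_s^{\sf T}|a,b]\preceq C_a$. Also, $A_{s_i}-\mathbb E[A_{s_i}|\mathcal F_\zeta,a]$ does not depend on $i$. It is diffuse at good $\zeta$, as one sees by approximating the integral with Riemann sums over good levels. So $Y$ can be dropped at a cost of $o(M)$.

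The expressions with and without $Y$ are nondecreasing in $\zeta$ and are $O(M)$, so we may integrate this estimate. Orthogonality of martingale increments gives

$$
\int_s^\infty\mathbb E\big[\mathbb E[A_s|\mathcal F_\zeta,a]^{\otimes2}\,\big|\,a,b\big]\frac{d\zeta}{\zeta^2}=\Gamma_{Q_a}(s).
$$

The total entropy cost is thus $\eta\,\mathbb E\mathcal L(B,Q_a)+o(M)$.

(d) Adjoin an independent standard Gaussian vector and rotate, so that $g=\sqrt{1-\eta}\,g'+\sqrt\eta\,g''$. This splits the atom without changing $U$ or $F$. Drop $g''$, and mark the remaining coupling with primes. Write $\mathbb E[g''|\mathcal F_1',a]=\sqrt\eta\,u$.

Relative entropy from a standard Gaussian is at least half the squared mean. Hence $U\le U'+\eta\mathcal J(u)+H(a)/\theta$, where

$$
\mathcal J(u)=\mathbb E\langle Ru,W\rangle-\frac12\int_s^\infty\mathbb E\|\mathbb E[u|\mathcal F'_\zeta,a]\|^2\frac{d\zeta}{\zeta^2}.
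$$

This functional is 1-strongly concave. Its maximum is attained at $R^{\sf T}A'_s$ and equals $\frac12\mathbb E\operatorname{tr}RR^{\sf T}\Gamma_{Q'_a}(s)=O(N)$.

Since $F'\le F$, the primed coupling is near-optimal. Restoring the atom by (c) gives $F\ge U'+\eta\max\mathcal J-o(M)$. Therefore $\mathbb E\|u-R^{\sf T}A'_s\|^2=o(N)$. As $\mathbb E[gW^{\sf T}|a,b]=\mathbb E[uW^{\sf T}|a,b]$, the claim follows with $Q'_a$ in place of $Q_a$.

Finally, $U\ge U'-1$ implies $\mathcal K_1-\mathcal K'_1=O(M)$, so $g''$ is cheap. The two overlap paths thus agree at good levels of the primed coupling, up to $o(N)$ in expected nuclear norm. By monotonicity their integrals agree as well. ∎

We apply these estimates over $O(1/\eta)$ consecutive steps, and their errors are uniform over the steps. To see this, make a nearly best choice of label and extension at every step, and apply the lemma to the worst step for each $N$.

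## D. Upper Bound for Couplings

**Proposition 1.** *Consider a system with field $B$ in which $W$ is settled over $b$, and let $C_b=\mathbb E[WW^{\sf T}|b]$. Let $Q$ be any path depending on $b$, with total $C$. Then every coupling satisfies*

$$
U\le\mathbb E\Big[n\Psi(Q)+S(Q)+\mathcal L(B,Q)+\tfrac12\operatorname{tr}\chi_0^{-1}(C_b-C)+O(\|C_b-C\|_1)\Big]+o(N).
$$

*Proof.* First let $n=0$, and condition on $b$. Use the union of the levels of $B$ and $Q$. Add and subtract $\frac12\mathbb E\,W^{\sf T}\Lambda W$, and apply the Gibbs variational principle from the last level to the first. The Gaussian integral at level $l$, for $\xi_l\sim\mathcal N(0,B_l)$, is

$$
\frac1{\zeta_l}\log\mathbb E\,e^{\frac{\zeta_l}2(\xi+\xi_l)^{\sf T}\Lambda_l^{-1}(\xi+\xi_l)}=\frac12\xi^{\sf T}\Lambda_{l-1}^{-1}\xi+\frac1{2\zeta_l}\log\frac{\det\Lambda_l}{\det\Lambda_{l-1}}.
$$

This gives $U\le Z(\Lambda_0,B,C_b)$. Choose $\Lambda_0=\chi_0^{-1}$. The only term of (10) with a negative coefficient then vanishes, so

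$$
U\le S(Q)+\mathcal L(B,Q)+\tfrac12\operatorname{tr}\Lambda(C_b-C). \tag{13}
$$

For general $n$, add the regularizing atoms with independent Gaussian vectors. This leaves $U$ unchanged. It changes the desired bound by $O(\sigma\,\mathbb E\operatorname{tr}C)$, and we send $\sigma\to0$ at the end.

Take a coupling with value at least $F-1$ and drop $M$ samples. The marginal is near-optimal because $\phi$ is bounded. Let $a$ be its label. By Lemma 1(a), there is a data field $\tilde B$ such that

$$
N\Psi(Q_a)-\mathcal L(\tilde B,Q_a)=N\Psi(Q)-\mathcal L(\tilde B,Q)+O\big(N\,\mathbb E_x|x^{\sf T}(C_a-C)x|\big).
$$

Let $F_{\rm new}$ be the optimal value with $n-M$ samples, base label $(a,b)$, and additional field $\eta\tilde B$. Lemma 5(a),(c), settledness and (8) give

$$
F\le F_{\rm new}+\eta\,\mathbb E\big[N\Psi(Q)-\mathcal L(\tilde B,Q)+O(\|C_b-C\|_1)\big]+o(M).
$$

Repeat until fewer than $M$ samples remain, and discard those at a cost of $o(N)$. The added labels have total entropy $o(N)$, so $W$ stays diffuse and settled.

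Now apply (13) given all the labels. The terms $\mathcal L(\tilde B,Q)$ cancel. The final matrix $\Lambda$ is the sum of $\chi_0^{-1}$, a bounded matrix depending only on $b$, and a matrix $N\mathbb E_z[O(1)\otimes xx^{\sf T}]$. In the first two parts, the final second moment can be replaced by $C_b$ by the tower property. In the third it can be replaced by $C_b$ at a cost of $o(N)$, by settledness. ∎

## E. Matching Lower Bound

**Proposition 2.** *Let $r=1$, and let $\Omega\subset\mathbb R^p$ be deterministic sets whose standard Gaussian measure tends to one. Then*

$$
\mathbb E\sup_{W\in\Omega}\sum_{i=1}^N\phi(z_i,\langle x_i,W\rangle)\ge\inf_Q\{N\,\mathbb E\psi_z(Q)+S(Q)\}-o(N),
$$

*where the infimum is over paths with total $I$.*

### E.1 The Interpolation

Fix a large integer $k$, and put $\zeta_j=j/k$ and $\theta=1/k$. A *coarse* path has these exponents and total $I$. Constants in $O(\cdot)$ are independent of $k$ and $\sigma$. Those in $O_k(\cdot)$ may depend on $k$.

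Let $B^{\rm ext}$ have the atoms $(\zeta_j,I/k)$, $j<k$. Let $Q_*$ minimize $N\Psi+S+\mathcal L(B^{\rm ext},\cdot)$ over coarse paths. A minimizer exists because $S\to\infty$ when the last increment becomes singular. Put $B^\Psi=B^{Q_*}$ and $B_*=B^\Psi+B^{\rm ext}$.

By Lemma 1(b), $Q_*$ satisfies the first-order optimality condition for the convex function $S+\mathcal L(B_*,\cdot)$. Lemma 2 then gives

$$
B_*=B^S(Q_*),\qquad Q_*(\zeta)\preceq(1-c_0)I,
$$

with $c_0>0$ independent of $k$.

For $t$ a multiple of $\eta$, consider the system with $W\sim\mathcal N(0,I)$, trivial base label and $tN$ samples. Its field consists of $(1-t)B^\Psi$, $B^{\rm ext}$ and the regularizing atoms. Write $F(t)$ for its optimal value, and define

$$
\mathcal P_0=S(Q_*)+\mathcal L(B_*,Q_*),\qquad \mathcal P_1=N\Psi(Q_*)-\mathcal L(B^\Psi,Q_*),
$$

$$
\epsilon(t)=\big(\mathcal P_0+t\mathcal P_1-F(t)\big)_++\sigma N.
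$$

At $t=0$, use the Gaussian tilts that attain equality in the proof of (13). Under them $W$ is centered Gaussian with covariance $-\sum\alpha_l\Lambda_l^{-1}=I$, and the value is $\mathcal P_0$. Hence $\epsilon(0)=\sigma N$.

At time $t$, take a coupling with value at least $F(t)-1$, and let $a$ be its label. The transport inequality gives $\mathbb E\|C_a-I\|_1=o(N)$.

We first normalize the overlap path. For $X\succeq0$ and a subspace $\mathcal V$, let $X/\mathcal V$ be the largest positive semidefinite matrix below $X$ that vanishes on $\mathcal V$. This is the Schur complement (Anderson & Trapp, 1975). The operation preserves order, and $X-X/\mathcal V$ has rank at most $\dim\mathcal V$.

Let $\gamma\to0$ slowly, and let $\mathcal V_0$ be the spectral subspace of $C_a$ above $1+\gamma$. Define $\hat Q=(1-2\gamma)\,Q_a/\mathcal V_0$ on $[0,1)$, with total $I$. Then $\hat Q\preceq Q_a$ and $\hat Q\preceq(1-\gamma)I$. Also $\mathbb E\operatorname{tr}(Q_a-\hat Q)=o(N)$, uniformly over levels.

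### E.2 Stability of the Overlap

**Lemma 6.** *There is a constant $c_1$, independent of $k$, such that for $t\le1-c_1/k$,*

$$
\mathbb E\int_0^1\|\hat Q-Q_*\|_F^2=O_k(\epsilon(t)).
$$

*Proof.* Write $\epsilon=\epsilon(t)$. Terms of order $\sigma N$ or $o(N)$ are absorbed into it.

*Step 1: averages.* Let $X_j=\Gamma_{\hat Q}(\zeta_j)-\Gamma_{Q_*}(\zeta_j)$. Make $a$ the base label, and change the amplitudes of $B^{\rm ext}$ to $(I+X_j)/k$. By Lemma 5(d), the value increases by

$$
k^{-2}\sum_j\mathbb E\operatorname{tr}X_j\Gamma_{\hat Q}(\zeta_j)+o(N).
$$

The bound of Proposition 1 at $Q_*$ increases by

$$
k^{-2}\sum_j\mathbb E\operatorname{tr}(X_j+X_j^2/2)\Gamma_{Q_*}(\zeta_j).
$$

Since $\Gamma_{Q_*}\preceq I$, comparing the two gives $\sum_j\mathbb E\|X_j\|_F^2=O_k(\epsilon)$.

Choose good levels $s_j^-<s_j^+$ in $(\zeta_j,\zeta_{j+1})$, within $\sigma$ of its endpoints. Let $\bar Q_j$ be the average of $\hat Q$ over $[s_j^-,s_j^+]$. Taking differences of the $X_j$ shows that

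$$
d:=\sum_j\|\bar Q_j-Q_*(\zeta_j)\|_F^2\qquad\text{satisfies}\qquad\mathbb E\,d=O_k(\epsilon).
$$

Let $\mathcal V$ be the spectral subspace of $\bar Q_{k-1}$ above $1-c_0/2$. Its dimension is $O(d)$. Let $\tilde Q$ be the coarse path with values $\tilde Q_j=\bar Q_j/\mathcal V$. Its squared Frobenius distance from $Q_*$ is $O_k(d)$, and its matrices $\chi_l$, $l<k$, are at least $c_0I/2$.

Fix $j$ and a sign. Put

$$
s=s_j^\pm,\qquad u=\hat Q(s)/\mathcal V,\qquad e=\pm(u-\tilde Q_j)\succeq0 .
$$

Since $\hat Q$ is monotone, it suffices to prove $\mathbb E\|e\|_F^2=O_k(\epsilon)$ for each such choice.

*Step 2: a one-parameter family.* Insert $u$ into the chain $0\preceq\tilde Q_1\preceq\dots\preceq I$. This splits one increment in two. One piece is $e$, with exponent $\zeta_{j+1}$ for the sign $+$ and $\zeta_j$ for the sign $-$.

For $\mu\in[-\frac1{2k},\frac1k]$, let $Q[\mu]$ be the list in which this exponent is changed by $\mp\mu$. The list $Q[1/k]$ is the coarse path with $\tilde Q_j$ replaced by $u$. For $\mu<0$ the exponents are not monotone. Put

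$$
\mathcal L_\mu(B)=\mathcal L(B,\tilde Q)-\tfrac\mu2\operatorname{tr}B(\zeta_j)(u-\tilde Q_j).
$$

This equals $\mathcal L(B,Q[\mu])$ when $\mu\ge0$ and $B$ has coarse levels. Define

$$
X(\mu)=S(Q[\mu])+\mathcal L_\mu(B_*)-\mathcal P_0,\qquad Y(\mu)=N\Psi(Q[\mu])-\mathcal L_\mu(B^\Psi)-\mathcal P_1 .
$$

By (10), Lemma 1(b) and the minimality of $Q_*$,

$$
|X(0)|+|Y(0)|=O_k(d),\qquad X(1/k)+Y(1/k)\ge0. \tag{14}
$$

*Step 3: derivatives.* With $H_l(v)=(\chi_l+v\zeta_lD_l)^{-1}$, we have

$$
2S=\log\det D_J+\sum_{l<J}\int_0^1\operatorname{tr}D_lH_l(v)\,dv. \tag{15}
$$

Write $H_e$ for the matrix attached to the increment $e$. Differentiating,

$$
2\,\partial_\mu S=\pm\int_0^1v\operatorname{tr}[(eH_e)^2]\,dv\pm\operatorname{tr}eB_<, \tag{16}
$$

where, summing over the increments before $e$,

$$
B_<=\sum_l\int_0^1H_lD_lH_l\,dv=\sum_l\zeta_l^{-1}(\chi_l^{-1}-\chi_{l-1}^{-1}).
$$

At $\mu=0$, let $T=\int_0^1v\operatorname{tr}[(eH_e)^2]\,dv$ for the sign $+$. For the sign $-$, use the weight $1-v$ instead of $v$. Since $H_e\succeq I$, we have $T\ge\|e\|_F^2/2$. Equation (16) gives

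$$
2X'(0)=T\pm\operatorname{tr}e\,\big(B^S(\tilde Q)-B^S(Q_*)\big)(\zeta_j)=T+O_k(\sqrt d\,\|e\|_F).
$$

We claim that $X'$ and $Y'$ vary by $O(T/k)$ over the range of $\mu$. For $Y'$ this is Lemma 1(c).

For the first term of (16), note that $ve\preceq O(1)H_e(v)^{-1}$. This follows from $H_e^{-1}\succeq c_0I/2$, except when $j=k-1$ and the sign is $+$. In that case it holds because the exponent of $e$ is near one. Thus $H_e$ changes by a factor $1+O(1/k)$ in the semidefinite order, and the term changes by $O(T/k)$.

For the second term, the matrices $\chi_l$ involved lie between $c_0I/4$ and $2I$. Its derivative is therefore $O(\operatorname{tr}e^2B_<)$. Also,

$$
\chi_l^{-1}-\chi_0^{-1}\preceq O(1)\,\chi_0^{-1}(\chi_0-\chi_l)\chi_0^{-1}.
$$

Summing by parts against the decreasing weights $1/\zeta_l$ gives $B_<\preceq O(1)\chi_0^{-1}(\sum D_l)\chi_0^{-1}\preceq O(1)I$. This proves the claim.

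For large $k$, it follows that $X'\ge T/4-O_k(d)$ throughout the range. By (14) and the mean value theorem, $X'+Y'\ge-O(T/k)-O_k(d)$. If $c_1$ is large enough,

$$
X'+tY'=(1-t)X'+t(X'+Y')\ge T/k-O_k(d).
$$

Integrating down to $\mu_0=-1/(2k)$ gives

$$
X(\mu_0)+tY(\mu_0)\le O_k(d)-\frac{\|e\|_F^2}{4k^2}. \tag{17}
$$

*Step 4: two replicas.* Given $(\mathcal F_s,a)$, draw two independent continuations of the coupling. Regard them as a coupling with $r=2$, base label $a$, and potential $\phi(z,v_1)+\phi(z,v_2)$. Place the samples at level $\theta/2$, and the shared atoms at half their original levels. Keep both copies of each later atom at its original level. By the chain rule, the value is at least $2F(t)-o(N)$.

The second moment of $(W^1,W^2)$ given $a$ has diagonal blocks $C_a$ and off-diagonal blocks $Q_a(s)$. The pair is diffuse, and it is settled. Indeed, let $c$ be cheap for the pair. Then $c$ together with the second continuation is cheap for $W^1-\bar W_s$ over $(\mathcal F_s,a)$, and symmetrically for $W^2$. So the conditional mean of $\langle x,W^1\rangle\langle x,W^2\rangle$ agrees with that of $\langle x,\bar W_s\rangle^2$ up to $o(1)$. Lemma 4 controls the latter.

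Build a path for the pair from $Q[\mu_0]$ as follows. Replace each increment $D$ before $u$ by $\left(\begin{smallmatrix}D&D\\D&D\end{smallmatrix}\right)$ and halve its exponent. Replace each increment after $u$ by $\left(\begin{smallmatrix}D&0\\0&D\end{smallmatrix}\right)$ and keep its exponent. The exponents are now nondecreasing and at least $\theta/2$.

We evaluate the three terms in Proposition 1 on this path.

- The recursion (5) gives $2\Psi(Q[\mu_0])$.
- Formula (15), in the coordinates $(W^1\pm W^2)/\sqrt2$, gives $2S(Q[\mu_0])$.
- The formula $\Gamma(s)=\sum\max(s,\zeta_l)D_l$ gives $2\mathcal L_{\mu_0}$ for the coarse atoms. The regularizing atoms contribute $O(\sigma N)$.

It remains to bound the mismatch of totals. In the same coordinates it has the blocks

$$
(C_a-I)+(Q_a(s)-u)\qquad\text{and}\qquad(C_a-I)-(Q_a(s)-u).
$$

Both have expected nuclear norm $O_k(\epsilon)$. On the first block, $\chi_0\succeq\theta I/2$. The second block is at most $C_a-I$, and there $\chi_0\succeq\theta\gamma I/2$. Its contribution to the trace term is thus at most $o(N)$.

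Proposition 1 now gives $\mathbb E[X(\mu_0)+tY(\mu_0)]\ge-O_k(\epsilon)$. Together with (17), this proves the lemma. ∎

### E.3 Proof of Proposition 2

Add $M$ samples by Lemma 5(b). Then rescale the amplitudes of $(1-t)B^\Psi$ to those of $(1-t-\eta)B^\Psi$. By Lemma 5(d),

$$
F(t+\eta)\ge F(t)+\eta\,\mathbb E\big[N\Psi(Q_a)-\mathcal L(B^\Psi,Q_a)\big]-o(M).
$$

Replace $Q_a$ by $\hat Q$ using (8) and (9), and apply Lemmas 1(b) and 6. This gives $\epsilon(t+\eta)\le(1+O_k(\eta))\epsilon(t)$. Hence $\epsilon(t)=O_k(\sigma N)$ up to $t=1-c_1/k$. At that time,

$$
F(t)\ge\mathcal P_0+\mathcal P_1-O(N/k)-O_k(\sigma N).
$$

The number $\mathcal P_0+\mathcal P_1$ is at least the infimum in the proposition.

Take any coupling at this time, and let $\mathcal K^z$ be the relative entropy of its samples. Since $W$ is standard Gaussian, the entropy cost is at least $\mathcal K^z/\theta$ plus the relative entropy of $(g_i)$ given $W$. By the Gibbs principle, the field energy minus this second term is at most $\frac12\operatorname{tr}B(1)=O(N/k+\sigma N)$.

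Let $V$ be the supremum in the proposition. Since $W\in\Omega$ with probability tending to one,

$$
F(t)\le\theta^{-1}\log\mathbb Ee^{\theta V}+O(N/k+\sigma N)+o(N).
$$

By bounded differences, the first term is at most $\mathbb EV+O(\theta N)$. Let $\sigma\to0$ and then $k\to\infty$. ∎

## F. Proof of Theorem 1

For each deterministic set $\Omega$, the variable $\inf_\Omega\mathcal E_{\rm tr}$ concentrates around its mean by bounded differences. Divide the bounded range of the pair (squared norm over $N$, test error) into finitely many squares of side $\varepsilon/2$. It suffices to treat one square at a time, in expectation.

**Part (b).** Among the admissible triples whose values lie in the square, choose one that nearly minimizes $\mathcal R$. The features $C^{1/2}x$ satisfy (3) with a larger constant. They also satisfy Assumption 2, since $\mathbb E\langle x,x'\rangle^4=\|\mathbb Ex^{\otimes4}\|^2$ grows by a factor at most $L^4$.

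Let $\Omega$ be the set of $W$ for which $m+C^{1/2}W$ $(\varepsilon/2)$-matches the triple. By the Gaussian Poincaré inequality, its standard Gaussian measure tends to one. Apply Proposition 2 and multiply by $-\tau/N$. The substitution $Q\mapsto C^{1/2}QC^{1/2}$ adds $\frac12\log\det C$ to $S$, so the resulting bound is (6). This holds along every ultrafilter, and hence as $N\to\infty$.

**Part (a).** Let $\Omega$ be the set of $w$ with $\|w\|^2\le\rho N$ whose values lie in the square. Suppose it is nonempty. Let $w$ be a measurable function of the data that minimizes $\mathcal E_{\rm tr}$ over $\Omega$ up to $1/N$.

Apply Lemma 3(a),(c) with the feature law $(P+P_{\rm ts})/2$, which satisfies Assumption 2. We obtain a cheap label $b$ such that $w-m$ is normal over $b$, where $m=\mathbb E[w|b]$. Let $V=\operatorname{Cov}(w|b)$. By Lemma 3(b),

$$
\omega(L):=\lim_N N^{-1}\,\mathbb E\operatorname{tr}(V+I-LI)_+\longrightarrow0\qquad(L\to\infty).
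$$

Put $W=w-m+\sqrt\tau\,g$, with $g$ an independent standard Gaussian vector. It is diffuse and settled over $b$, because $g$ is normal over $(b,w)$. Its second moment is $V+\tau I$. Let $C$ be this matrix with its eigenvalues capped at $L$.

Together with the data, $W$ forms a coupling with no field. Take $\phi$ as in Section 3. The data have relative entropy $o(N)$ given $b$, so

$$
U\ge-\frac N\tau\big(\mathbb E\,\mathcal E_{\rm tr}(w)+K^2\sqrt\tau\big)+\frac p2\log\tau-o(N).
$$

For each $b$, take a path that nearly attains (6), and raise any exponent below $\theta$ to $\theta$. By (15) this does not increase $S$. By (9) it changes $\mathbb E\psi_z$ by $O_\tau(\theta)$. Now $\chi_0\succeq\theta\tau I$. Moreover,

$$
\frac\tau N\log\det(C/\tau)\le\frac{\tau p}N\log\Big(1+\frac{\rho N}{\tau p}\Big)=O(\sqrt\tau).
$$

Proposition 1 therefore gives

$$
\mathbb E\,\mathcal R(m,C,\tau)\le\mathbb E\,\mathcal E_{\rm tr}(w)+O(\sqrt\tau)+O_\tau(\theta)+O_{\tau,\theta}(\omega(L))+o(1).
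$$

The conditional means of $\|w\|^2/N$ and $\mathcal E_{\rm ts}(w)$ given $b$ lie in the square. The first equals $(\|m\|^2+\operatorname{tr}V)/N$. By normality, the second equals $\mathcal E_{\rm ts}(m,V)+o(1)$ in $L^1$. Replacing $V$ by $C$ changes them by $O(\sqrt{\tau+\omega(L)})$ in mean.

Choose $\tau$ small, then $\theta$ small, and then $L$ large. Since $|\mathcal R|\le K$, Markov's inequality yields a value of $b$ whose triple is $\varepsilon$-matched by all of $\Omega$ and satisfies $\mathcal R\le\mathbb E\inf_\Omega\mathcal E_{\rm tr}+\varepsilon/2$.

Let $\mathcal N_L$ be the set of $N$ for which such an $L$-admissible triple exists for every nonempty $\Omega$. These sets increase with $L$, and we have shown that every non-principal ultrafilter contains one of them. One of them is therefore cofinite. Otherwise their complements would all belong to a single non-principal ultrafilter. This proves (a).

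**Part (c).** Comparison with $w=0$ gives $\|\hat w\|^2\le4KN/\lambda\le\rho N$. By (a), $\hat w$ $\varepsilon$-matches a triple whose objective in (7) exceeds the minimum in (1) by at most $(1+\lambda)\varepsilon$. By (b), that minimum is at most $\Phi_L+(1+\lambda)\varepsilon$. Both claims follow. ∎
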